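\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\pr{\mathrm{pr}}
\def\G{\mathcal G}
\def\A{\mathcal A}
\def\PP{\mathbb P}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Attainable targets and efficient response-adaptive randomization when follow-up is comparable with recruitment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of efficient response-adaptive randomization says that any smooth target allocation can be reached, with the least possible variance, by a fully randomized design. It assumes that follow-up is negligible beside recruitment. The corresponding theory is developed here for $K$-arm trials with prioritized endpoints in which follow-up lasts a fixed multiple $\tau$ of the recruitment period and the response distributions are unrestricted. A target can be reached if and only if, at every time, the share of it that the data leave undetermined is at most the share of assignments still free. Otherwise the minimax over-allocation is the largest difference between these shares, divided by $K$. The Cram\'er--Rao bound for the allocation proportions is replaced by a convex programme over enrolment paths, which is shown to be sharp. For net-benefit targets there is an explicit $\tau_0$ such that a consistent design exists exactly when $\tau\le\tau_0$, and an efficient design exactly when $\tau\le\tau_0/(K+1)$. One design attains both thresholds. With a time-to-event endpoint, full randomization typically increases the least attainable variance, however small $\tau$ is.
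\end{abstract}

\section{Introduction}

A response-adaptive design steers the proportions of patients on the arms of a trial towards a target that depends on the unknown response distributions. Two results underlie the subject. Hu et al.\ (2006) bounded from below the asymptotic variance of these proportions, by a quantity that depends on the design only through its target. Hu et al.\ (2009) constructed a fully randomized two-arm design that attains the bound for any smooth target. Multi-arm versions are due to Alkhnefr et al.\ (2025), Yagouti et al.\ (2026) and Zhang (2026). Mukherjee (2026) took the target to be a function of the net benefits of Buyse (2010), computed from a hierarchy of endpoints headed by a survival time. Baldi Antognini et al.\ (2026) attained the semiparametric bound for general functionals of the response distributions.

These results have been extended to delayed responses, but only to delays that are short relative to the whole trial (Bai et al., 2002; Hu et al., 2008; Zhang and Zhang, 2026; Mukherjee, 2026, Proposition~1). The fraction of patients with a pending response then tends to zero, and the delay leaves no trace in the limit. Confirmatory trials are seldom of this kind. The melanoma trial studied by Mukherjee (2026) recruits for about two years, with a follow-up window of three. When that paper simulates its design in calendar time, the share of the best arm falls from about $0.46$ to between $0.41$ and $0.43$. Whether adaptation is worthwhile in such trials has been judged by simulation and by rules of thumb (Zhang and Rosenberger, 2007; Rosenberger et al., 2012).

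The closest work with non-negligible delay is that of Ma et al.\ (2025). For finitely many stages, and delays independent of the outcome given arm and covariates, they show that the efficiency bound for a treatment effect depends on the sequence of allocation probabilities. They optimize that sequence, and observe that the oracle sequence generally cannot be followed because long delays must be extrapolated. Their results do not say which target allocations can be reached, how precisely, or when a design attaining the best precision exists.

This paper answers these three questions, allowing information on each patient to accrue in an arbitrary way that may depend on the outcome. First, the attainable targets are characterized, and the minimax error is found for all other targets. For the target of Mukherjee (2026), the criterion compares the fraction of patient pairs still undecided with the fraction of patients still to be enrolled. Second, the sharp lower bound on the variability of the allocation is obtained over all designs. It depends on the order in which the arms are filled, and constant allocation ratios are typically suboptimal. Third, a design is constructed that attains the bound, and for net-benefit targets it does so at all response distributions whenever any design can.

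Section~\ref{sec:framework} gives the framework and the design. Section~\ref{sec:asymptotics} states the results, which are proved in the Appendix. Section~\ref{sec:application} applies the criterion to the melanoma trial, and Section~\ref{sec:discussion} describes what remains open.

\section{Framework}
\label{sec:framework}

\subsection{Prioritized endpoints observed in calendar time}

There are $K\ge2$ arms. Time is measured in units of the recruitment period, and patient $i$ enters at time $i/n$ $(i=1,\ldots,n)$. A complete patient record is a point of a standard Borel space $(\Omega,\G)$. The part of it known after follow-up $u\ge0$ is described by a countably generated $\sigma$-field $\G_u\subset\G$. These increase with $u$, and $\G_u=\G$ for $u\ge\tau$, where $\tau>0$ is fixed as $n\to\infty$.

Potential records are independent, with law $P_k$ on arm $k$, and $P=(P_1,\ldots,P_K)$ is unrestricted. Let $\xi_i$ be the record of patient $i$ on the assigned arm, $X_{i,k}$ the indicator of assignment to arm $k$, and $N_m$ the vector with entries $N_{m,k}=\sum_{i\le m}X_{i,k}$.

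A design specifies, for each $n$, the probabilities $p_i=(p_{i,1},\ldots,p_{i,K})$ with which patient $i$ is assigned. They may depend on the earlier assignments and, for each $i'<i$, on the part of $\xi_{i'}$ known after follow-up $(i-i')/n$. The design has \emph{floor} $\eta\in[0,1/K)$ if always $p_{i,k}\ge\eta$. Thus $\eta=0$ admits every design, while $\eta>0$ expresses full randomization. Put $\kappa=1-K\eta$.

The endpoint hierarchy defines a measurable antisymmetric kernel $h(x,y)\in\{-1,0,1\}$, which records whether $x$ loses to, ties with or beats $y$. The net benefits and the target allocation are
\[
\Delta_{jk}(P)=\iint h(x,y)\,dP_j(x)\,dP_k(y),\qquad \upsilon(P)=\rho\{\Delta(P)\},
\]
where $\Delta=(\Delta_{jk})_{j<k}$ and $\rho$ takes values in the probability simplex. The argument $P$ is omitted when it is clear.

\subsection{The undetermined share of the target}

Write $Q\sim_tP$ if $Q_k$ and $P_k$ agree on $\G_t$ for every $k$. No amount of data can distinguish such laws before time $t$. Define
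\[
r_k(t;P)=\inf\{\upsilon_k(Q):Q\sim_tP\},\qquad U(t;P)=1-\sum_kr_k(t;P).
\]
Here $r_k$ is the share to which arm $k$ is already known to be entitled, a worst-case bound of the kind studied by Manski (1990). It is nondecreasing in $t$ and at most $\upsilon_k(P)$. The share $U$ is still undetermined.

At time $t$ the share of assignments that are still free, after allowing for the floor, is $\kappa(1-t)$. The two shares are compared through
\begin{equation}
\label{eq:gap}
g(t;P)=U(t;P)-\kappa(1-t),\qquad
e(P)=\max\Big\{\frac1K\sup_{0\le t\le1}g(t;P),\ \eta-\min_k\upsilon_k(P)\Big\}.
\end{equation}
Since $g(1;P)\ge0$, also $e(P)\ge0$. The second term in $e(P)$ matters only if the target falls below the floor. Finally, let
\begin{equation}
\label{eq:w}
w_k(t;P)=r_k(t;P)+g(t;P)/K,\qquad\text{so that}\quad\sum_kw_k(t;P)=1-\kappa(1-t).
\end{equation}

\subsection{Enrolment paths and their variance}

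A \emph{path} is a function $a:[0,1]\to\mathbb R^K$ with $a(0)=0$ and $\sum_ka_k(t)=t$, such that each $a_k(t)-\eta t$ is nondecreasing. It represents the fractions of the $n$ patients assigned to the arms by time $t$. Its \emph{committed shares} $c_k(t)=a_k(t)+\eta(1-t)$ are nondecreasing, start at $\eta$ and sum to $1-\kappa(1-t)$. Paths have slopes in $[\eta,1]$, and form a compact convex set in the uniform norm. Let $\A$ be the set of paths with $a(1)=\upsilon$.

The influence function of the target for arm $k$ is the bounded $K$-vector
\[
\psi_k(x)=\sum_{j\ne k}\frac{\partial\rho}{\partial\Delta_{kj}}\Big\{\int h(x,y)\,dP_j(y)-\Delta_{kj}\Big\},
\]
where $\partial/\partial\Delta_{kj}=-\partial/\partial\Delta_{jk}$ for $k>j$. Under $P_k$, let
\[
M_k(u)=E(\psi_k\mid\G_u),\qquad V_k(u)=E\{M_k(u)M_k(u)^\T\},\qquad W_k(u)=\tr V_k(u),
\]
all three being zero for $u<0$. For $\tau<1$ and $\eta>0$, define
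\begin{equation}
\label{eq:bound}
\Sigma(a)=\sum_k\int_{[0,\tau]}\frac{dV_k(u)}{a_k(1-u)},\qquad J(a)=\tr\Sigma(a),\qquad B_\eta(P)=\min_{a\in\A}J(a).
\end{equation}
The denominator is the fraction of patients who are on arm $k$ and have been followed for at least $u$ when recruitment closes. The function $J$ is convex and continuous. By strict convexity of $1/x$, all minimizers $a^*$ have the same $a^*_k(1-u)$ for $dW_k$-almost every $u$, and hence the same matrix $\Sigma^*=\Sigma(a^*)$.

\subsection{A four-stage design}
\label{subsec:design}

Let $m_1=\lceil n^{2/3}\rceil$, $m_2=m_1+\lceil n\tau\rceil$, $m_3=n-\lceil n^{3/4}\rceil$ and $\delta=1-m_3/n$. The committed shares after $m$ patients are $c_{m,k}=n^{-1}\sum_{i\le m}p_{i,k}+\eta(1-m/n)$.

\emph{Stage 1.} The first $m_1$ patients, called the lead cohort, are assigned with equal probabilities. Let $\tilde P_k$ be the empirical law of their complete records on arm $k$, or a fixed point mass if there are none, and let $\tilde\upsilon=\upsilon(\tilde P)$. Although $\tilde P$ is not yet observed, its restriction to $\G_u$ is known at time $m_1/n+u$, and therefore so is $r_k(u;\tilde P)$. As an infimum of a Borel function over a Borel constraint set, this is a universally measurable function of the data.

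\emph{Stage 2.} For $m\ge m_1$, put $t_m=(m-m_1)/n$ and assign patient $m+1$ by
\begin{equation}
\label{eq:rule}
p_{m+1,k}=\eta+\kappa\,1(k=k_m),\qquad k_m=\arg\min_k\{c_{m,k}-r_k(t_m;\tilde P)\},
\end{equation}
with ties broken by index. The design moves to Stage~3 after patient $m_2$ if $\eta>0$, $m_2<m_3$ and $c_{m_2,k}\le\tilde\upsilon_k-\kappa\delta/K$ for every $k$. Otherwise \eqref{eq:rule} is used to the end.

\emph{Stage 3.} The lead cohort is now fully observed. Let $L=\lceil\log\log n\rceil$ and $u_l=l\tau/L$. Fix in advance an enumeration $(q_j,E_j)_{j\ge1}$ of the pairs consisting of a rational $q\in[0,\tau]$ and a member of a countable generator of $\G_q$. Put
\[
\mathcal H_l=\sigma(E_j:j\le L,\ q_j\le u_l)\subset\G_{u_l}.
\]
Let $\tilde\psi_k$ be $\psi_k$ computed at $\tilde P$. For $l<L$, let $\tilde M_{k,l}$ be its conditional mean given $\mathcal H_l$ under $\tilde P_k$, taken as zero on empty cells. Define
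\[
\tilde W_k(u)=\int|\tilde M_{k,l}|^2\,d\tilde P_k\quad(u_l\le u<u_{l+1}),\qquad \tilde W_k(\tau)=\int|\tilde\psi_k|^2\,d\tilde P_k,
\]
where $|\cdot|$ is the Euclidean norm, and let $\tilde J$ be $J$ with $\tilde W_k$ in place of $W_k$.

A choice of $p_{m_2+1},\ldots,p_{m_3}$ with floor $\eta$ determines a piecewise linear path $a^n$, which has $a^n(m/n)=n^{-1}\sum_{i\le m}p_i$ for $m\le m_3$ and slopes $1/K$ thereafter. These probabilities are chosen to minimize $\tilde J(a^n)$ subject to $a^n(1)=\tilde\upsilon$. The constraint says that $c_{m_3,k}=\tilde\upsilon_k-\kappa\delta/K$, so it is feasible by the test at the end of Stage~2.

\emph{Stage 4.} Let $\PP_{k,l}$ be the empirical law of the records on arm $k$ with $m_1<i\le m_3-nu_l$, and write $\PP\phi=\int\phi\,d\PP$. At time $m_3/n$ one can compute
\begin{equation}
\label{eq:estimator}
\hat\upsilon=\upsilon(\PP_{1,L},\ldots,\PP_{K,L})+\sum_k\sum_{l<L}(\PP_{k,l}-\PP_{k,l+1})\tilde M_{k,l},
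\end{equation}
whose entries sum to one. The remaining patients are assigned independently with probabilities $(n\hat\upsilon-N_{m_3})/(n\delta)$. If this vector is undefined or has an entry below $\eta$, equal probabilities are used instead.

Rule \eqref{eq:rule} favours the arm with the largest deficit, as do the tracking rules of Garivier and Kaufmann (2016), but it tracks lower bounds in place of an estimated target. Estimator \eqref{eq:estimator} is an augmented complete-case estimator for monotone missing data (Robins et al., 1995; Tsiatis and Davidian, 2022).

\section{Asymptotic properties}
\label{sec:asymptotics}

\subsection{Conditions}

\begin{condition}
\label{cond:smooth}
The function $\rho$ is twice continuously differentiable on $[-1,1]^{K(K-1)/2}$.
\end{condition}

Condition~\ref{cond:smooth} is assumed throughout. The next condition is used only where it is named, to make the criteria explicit.

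\begin{condition}
\label{cond:hierarchy}
(a) For each $u$ there are $\G_u$-measurable maps $x\mapsto x_u^-$ and $x\mapsto x_u^+$ from $\Omega$ to $\Omega$ such that no set in $\G_u$ separates $x_u^\pm$ from $x$, and $h(x_u^-,y)\le h(x,y)\le h(x_u^+,y)$ for all $x,y$.

(b) For each $u<\tau$ there is a record $x$ with $h(x_u^+,x_u^-)=1$.

(c) For an odd, twice continuously differentiable $f$ with $f'>0$ and $\lambda=f(1)\le1$,
\[
\rho_k(\Delta)=\frac1K\Big\{1+\frac1{K-1}\sum_{j\ne k}f(\Delta_{kj})\Big\}.
\]
\end{condition}

Part (a) asks for a worst and a best completion of a partial record. It holds for lexicographic comparisons of event times truncated at $\tau$, observed through $\min(T,u)$, and of measurements with compact range made at fixed or random times. For $x_u^-$, set each pending event time to $u$ and each pending measurement to its worst value; for $x_u^+$, use $\tau$ and the best values. Pending measurement times are set to $\tau$ in both.

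Part (b) says that the horizon $\tau$ is needed. It holds if the leading endpoint is an event time compared without a margin, or a measurement made at $\tau$. In part (c), $\lambda$ is the largest skew that the target allows, and $f(x)=x$ gives the target of Mukherjee (2026).

Under Condition~\ref{cond:hierarchy}, Lemma~\ref{lem:envelope} gives $r_k$ in closed form. For $f(x)=x$ it shows that $U(t)$ is the average, over pairs of arms, of
\[
\tfrac12\iint\{h(x_t^+,y_t^-)-h(x_t^-,y_t^+)\}\,dP_j(x)\,dP_k(y).
\]
This is the fraction of patient pairs undecided after follow-up $t$, where a pair counts one half if only a tie and one other result remain possible.

For the results on variance, call $P$ \emph{interior} if $\min_k\upsilon_k(P)>\eta$. The local risk of a design is
\[
R(P)=\lim_{\varepsilon\downarrow0}\,\limsup_{n\to\infty}\,\sup_{\|Q-P\|<\varepsilon}R_n(Q),\qquad R_n(Q)=nE_Q|N_n/n-\upsilon(Q)|^2,
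\]
where $\|Q-P\|$ is the largest total variation distance between $Q_k$ and $P_k$. The supremum excludes superefficiency. No convergence or asymptotic normality is assumed of competing designs.

\subsection{Main results}

\begin{theorem}[attainable targets]
\label{thm:attain}
Let $\tau>0$ and $0\le\eta<1/K$.

(i) For every $P$, $t\in[0,1]$ and $\varepsilon>0$ there are $Q^1,\ldots,Q^K\sim_tP$ such that, for every $n$ and every design with floor $\eta$,
\[
\max_k\{E_{Q^k}(N_{n,k}/n)-\upsilon_k(Q^k)\}\ge g(t;P)/K-\varepsilon-1/n.
\]

(ii) The four-stage design satisfies, uniformly in $P$,
\[
E_P\max_k\{N_{n,k}/n-\upsilon_k(P)\}\le E_P\,e(\tilde P)+O(n^{-1/4}).
\]
Under Condition~\ref{cond:hierarchy}, $E_P\,e(\tilde P)$ may be replaced by $e(P)$.

(iii) With the infimum taken over designs with floor $\eta$,
\[
\inf\,\sup_PE_P\max_k\{N_{n,k}/n-\upsilon_k(P)\}=\sup_Pe(P)+O(n^{-1/4}).
\]
Some such design has $N_n/n\to\upsilon(P)$ in probability for every $P$ if and only if
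\begin{equation}
\label{eq:criterion}
\min_k\upsilon_k(P)\ge\eta\quad\text{and}\quad U(t;P)\le\kappa(1-t)\qquad\text{for all $P$ and all $t\in[0,1]$.}
\end{equation}
\end{theorem}

\begin{theorem}[efficiency bound]
\label{thm:bound}
Let $\tau<1$ and $\eta>0$, and let $P$ be interior. The infimum of $R(P)$ over designs with floor $\eta$ equals $B_\eta(P)$.
\end{theorem}

A design with floor $\eta$ is accordingly called \emph{efficient at $P$} if $R(P)=B_\eta(P)$. Using $a_k\le\upsilon_k$ on one side and the path $a(t)=\upsilon t$ on the other gives
\[
\sum_k\frac{W_k(\tau)}{\upsilon_k}\le B_\eta(P)\le\frac1{1-\tau}\sum_k\frac{W_k(\tau)}{\upsilon_k}.
\]
The left side is the trace of the bound for immediate responses in Mukherjee (2026), which is thus recovered as $\tau\to0$. The first inequality is strict unless every $dW_k$ is concentrated at zero.

The designs that approach the infimum in Theorem~\ref{thm:bound} are tailored to $P$. The optimal path depends on parts of $P$ that cannot be seen before time $\tau$, so it is a further question whether a single design can be efficient at every $P$.

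\begin{theorem}[efficiency of the design]
\label{thm:efficient}
Let $\tau<1$ and $\eta>0$, and let $P$ be interior. Suppose that either

(a) $U(t;Q)\le\kappa(1-t-K\tau)$ for all $Q$ and all $t<\tau$; or

(b) Condition~\ref{cond:hierarchy} holds, and $w_k(t;P)\le\upsilon_k(P)-\kappa\tau$ for all $k$ and all $t<\tau$.

\noindent Then the four-stage design is efficient at $P$, and $n^{1/2}(N_n/n-\upsilon)\to N(0,\Sigma^*)$ in distribution.
\end{theorem}

Hypothesis (a) is the criterion \eqref{eq:criterion} with the recruitment period shortened by $K\tau$. The next theorem shows that this margin cannot be reduced.

\begin{theorem}[two thresholds]
\label{thm:thresholds}
Assume Condition~\ref{cond:hierarchy}, and put $\tau_0=1-\lambda/\kappa$.

(i) Some design with floor $\eta$ has $N_n/n\to\upsilon(P)$ in probability for every $P$ if and only if $\tau\le\tau_0$. If $\eta>0$ and $\tau<\tau_0$, the four-stage design has $R(P)<\infty$ for every $P$.

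(ii) Let $\eta>0$ and $\tau<1$. Some design with floor $\eta$ is efficient at every interior $P$ if and only if $\tau\le\tau_0/(K+1)$.

In both parts the four-stage design succeeds whenever any design does.
\end{theorem}

For example, take two arms, a target never more extreme than $2{:}1$, and assignment probabilities of at least $0.1$. Then $\lambda=1/3$ and $\kappa=0.8$. The target can always be reached exactly when follow-up lasts at most $7/12$ of the recruitment period. It can always be reached efficiently exactly when follow-up lasts at most $7/36$ of that period.

With immediate responses the bound does not depend on the floor, so full randomization costs nothing (Hu et al., 2009). This too changes.

\begin{proposition}[the cost of randomization]
\label{prop:floor}
Let $\tau<1$. Suppose that, for two arms $j$ and $k$, the measures $dW_j$ and $dW_k$ have densities on some interval $(0,\varepsilon)$, with finite limits $\omega_j$ and $\omega_k$ at zero, and that $\omega_j/\upsilon_j^2\ne\omega_k/\upsilon_k^2$. Then $B_\eta(P)$ is strictly increasing in $\eta\in(0,\min_l\upsilon_l)$, and the path $a(t)=\upsilon t$ is optimal for no such $\eta$.
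\end{proposition}

At such a $P$, Theorem~\ref{thm:bound} shows that every design with a positive floor has strictly larger local risk than some design with a smaller floor.

\begin{remark}[final analysis]
The first $m_3$ assignments of the four-stage design depend on responses only through the lead cohort. Given those assignments and that cohort, the records of patients $m_1+1,\ldots,m_3$ are therefore independent with the laws of their arms. Any analysis that is valid for a fixed design, such as a permutation test of equal distributions, remains valid for these $n-o(n)$ patients. This is special to the design: under a rule that adapts to every response, conditioning on the arm sizes generally changes the law of the responses.
\end{remark}

\subsection{Example: two arms and a time-to-event endpoint}

Let $K=2$ and $f(x)=x$, and compare patients by $\min(T,\tau)$. Suppose that $T$ has survival function $S_k=1-F_k$ and a continuous hazard on arm $k$. Let $D(u)$ be the net benefit of arm~1 among pairs in which both patients are free of events at $u$. For $t<\tau$, $U(t)=S_1(t)S_2(t)$, so the inequality in \eqref{eq:criterion} reads
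\[
S_1(t)S_2(t)\le\kappa(1-t).
\]

An event at $u$ on arm~1 changes the conditional mean of $h$ from $F_2(u)+S_2(u)D(u)$ to $F_2(u)-S_2(u)$, and similarly on arm~2. Hence
\[
dW_1=\tfrac12S_2^2(1+D)^2\,dF_1,\qquad dW_2=\tfrac12S_1^2(1-D)^2\,dF_2.
\]
Since $\upsilon_1=\{1+D(0)\}/2$, the ratio $\omega_k/\upsilon_k^2$ is twice the initial hazard on arm $k$. Proposition~\ref{prop:floor} therefore applies, for every $\tau\in(0,1)$, whenever the initial hazards differ.

Hypothesis (b) of Theorem~\ref{thm:efficient} becomes $S_1(t)S_2(t)|D(t)|\le\kappa(1-t-2\tau)$ for $t<\tau$. The left side is the part of the net benefit that accrues after $t$, in absolute value. If the hazards do not cross, it is at most $|\Delta_{12}|$. In that case the design is efficient whenever $|\Delta_{12}|\le\kappa(1-3\tau)$.

\section{Application: a confirmatory melanoma trial}
\label{sec:application}

Mukherjee (2026) models progression-free survival in the three-arm \textsc{columbus} trial by Weibull distributions with shape $1.3$ and medians $14.9$, $9.6$ and $7.3$ months, truncated at $36$ months. Response and toxicity break ties. The target has $\lambda=1$, so by Theorem~\ref{thm:thresholds} no design reaches it at every law. Theorem~\ref{thm:attain} measures the obstacle at the calibrated law.

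Take $\eta=0$. Before the horizon, $U(t)$ is the average of $S_j(t)S_k(t)$ over the three pairs of arms. Table~\ref{tab:melanoma} evaluates \eqref{eq:gap} for the three recruitment periods in that paper's accrual study, and for $577$ patients recruited at $25$ per month. In each case the supremum is attained at $t=1$.

\begin{table}[h]
\centering
\caption{Undecided pairs and limiting over-allocation in the melanoma calibration}
\label{tab:melanoma}
\begin{tabular}{lcccc}
Recruitment period (months)&30&23.1&12&5\\
Fraction of pairs undecided, $U(1)$&0.004&0.017&0.166&0.556\\
Over-allocation, $e(P)$&0.001&0.006&0.055&0.185
\end{tabular}
\end{table}

With recruitment over $23.1$ months, the four-stage design over-allocates no arm by more than $0.006$ in the limit, although no patient completes follow-up during recruitment. With recruitment over $12$ months, every design over-allocates some arm by at least $0.055$ under some law that cannot be told from the calibrated one while recruitment lasts.

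There are thus two distinct causes of missing the target. Under fast recruitment the information does not exist. Under slow recruitment it does, but a pairwise statistic computed from immature records estimates a quantity that depends on the distribution of follow-up (Oakes, 2016). The second cause can be removed by design.

\section{Discussion}
\label{sec:discussion}

When follow-up is comparable with recruitment, the classical conclusions about efficient response-adaptive randomization need to be replaced. A target is attainable only under \eqref{eq:criterion}. The variance bound is the value of the programme \eqref{eq:bound}, and depends on the degree of randomization. For net-benefit targets, a design attaining it at every law exists only when follow-up is at most $1/(K+1)$ of the longest follow-up compatible with reaching the target.

The four-stage design shows what is attainable in large trials. Its stage lengths were chosen to simplify the proofs, and its behaviour at realistic sample sizes has not been studied. For targets outside Condition~\ref{cond:hierarchy}, Theorems~\ref{thm:attain} and \ref{thm:bound} are sharp, but Theorem~\ref{thm:efficient} gives only a sufficient condition for efficiency. Between the two thresholds, efficiency at one law must be traded against efficiency at another, and the best compromise is not known. Finally, the obstacles found here arise because early outcomes need not predict late ones. A parametric survival model can remove the undetermined share, and Theorem~\ref{thm:attain}(i) then gives a lower bound on the worst-case error if its extrapolation is wrong.

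\appendix
\section*{Appendix}
\subsection*{Proofs}

Below, $C$ denotes a constant that does not depend on $n$, and conditional means of bounded functions are taken to be bounded everywhere.

A two-sample $U$-statistic with kernel in $[-1,1]$ and both sample sizes at least $\nu$ differs from its mean by more than $x$ with probability at most $2\exp(-\nu x^2/2)$ (Hoeffding, 1963, \S5). Every arm receives at least $m_1/(2K)$ lead patients, except with probability exponentially small in $m_1$. Hence, for any such kernel $H$ and $j\ne k$, uniformly in $P$ and $H$,
\begin{equation}
\label{eq:hoeffding}
\pr\Big(\Big|\iint H\,d\tilde P_j\,d\tilde P_k-\iint H\,dP_j\,dP_k\Big|>x\Big)\le C\exp(-m_1x^2/C).
\end{equation}

For a Lipschitz function $\phi$, integration by parts gives
\begin{equation}
\label{eq:parts}
\int_{[0,\tau]}\phi\,dW_k=\phi(\tau)W_k(\tau)-\int_0^\tau\phi'(u)W_k(u)\,du.
\end{equation}
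Let $u_l=l\tau/L$ for $-1\le l\le L$. By \eqref{eq:parts} and the monotonicity of $W_k$,
\begin{equation}
\label{eq:riemann}
\sum_{l=0}^L\phi(u_l)\{W_k(u_l)-W_k(u_{l-1})\}=\int_{[0,\tau]}\phi\,dW_k+O(1/L),
\end{equation}
uniformly over $\phi$ with a given Lipschitz constant. The same holds for $V_k$. Write $D_{k,l}=M_k(u_l)-M_k(u_{l-1})$ for $0\le l\le L$. Under $P_k$ these are martingale differences with sum $\psi_k$.

\subsubsection*{A1. The second stage and the lower envelopes}

\begin{lemma}
\label{lem:fill}
If rule \eqref{eq:rule} is used for patients $m_1+1,\ldots,m$, then for every $k$,
\[
c_{m,k}\le\max\Big\{\eta,\ \max_{m_1\le i<m}w_k(t_i;\tilde P)\Big\}+2m_1/n.
\]
\end{lemma}

\begin{proof}
Initially $c_{m_1,k}=\eta+\kappa m_1/(Kn)$. Thereafter $c_{i+1,k}=c_{i,k}$, unless $k=k_i$, in which case the increase is $\kappa/n$. A minimum is at most an average, so for $k=k_i$,
\[
c_{i,k}-r_k(t_i;\tilde P)\le\frac1K\Big\{1-\kappa(1-i/n)-\sum_jr_j(t_i;\tilde P)\Big\}=\frac{g(t_i;\tilde P)}K+\frac{\kappa m_1}{Kn}.
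\]
Apply this at the last $i<m$ with $k_i=k$, if there is one.
\end{proof}

\begin{lemma}
\label{lem:envelope}
Under Condition~\ref{cond:hierarchy},
\[
r_k(t;P)=\frac1K\Big[1+\frac1{K-1}\sum_{j\ne k}f\{\Delta^-_{kj}(t)\}\Big],\qquad\Delta^-_{kj}(t)=\iint h(x_t^-,y_t^+)\,dP_k(x)\,dP_j(y).
\]
Moreover, $\max_PU(t;P)=\lambda$ for $t<\tau$.
\end{lemma}

\begin{proof}
By part (a) of the condition and antisymmetry, $h(x_t^-,y_t^+)\le h(x,y)$. The quantity $\Delta^-_{kj}(t)$ depends only on the restrictions of the laws to $\G_t$. Thus $\Delta_{kj}(Q)\ge\Delta^-_{kj}(t)$ whenever $Q\sim_tP$. Equality holds for all $j\ne k$ at once if $Q_k$ is the image of $P_k$ under $x\mapsto x_t^-$ and each other $Q_j$ is the image of $P_j$ under $x\mapsto x_t^+$. This $Q$ satisfies $Q\sim_tP$, which proves the formula.

It follows that $U\le\lambda$. Equality holds when every $P_k$ is the point mass at the record in part (b).
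\end{proof}

\subsubsection*{A2. Proof of Theorem~\ref{thm:attain}}

For (i), choose $Q^k\sim_tP$ with $\upsilon_k(Q^k)\le r_k(t;P)+\varepsilon$, and put $m=\lfloor nt\rfloor$. The first $m$ assignments have the same law under $P$ and under every $Q^k$. Hence
\[
E_{Q^k}(N_{n,k}/n)\ge E_P(N_{m,k}/n)+\eta(1-m/n).
\]
The right sides sum to $1-\kappa(1-m/n)\ge1-\kappa(1-t)-1/n$. Subtract $\upsilon_k(Q^k)$ and average over $k$.

For (ii), suppose first that Stage~2 runs to the end. Both $\eta$ and $w_k(t;\tilde P)$ are at most $\tilde\upsilon_k+e(\tilde P)$, so Lemma~\ref{lem:fill} gives $c_{n,k}\le\tilde\upsilon_k+e(\tilde P)+2m_1/n$. If Stage~3 is entered, then $c_{n,k}\le\tilde\upsilon_k+\delta$. Now $N_{n,k}-nc_{n,k}$ is a sum of $n$ bounded martingale differences, and $E|\tilde\upsilon-\upsilon|=O(n^{-1/3})$ by \eqref{eq:hoeffding}. The first assertion follows.

Under Condition~\ref{cond:hierarchy}, Lemma~\ref{lem:envelope}, \eqref{eq:hoeffding} and a union bound give
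\begin{equation}
\label{eq:uniform}
\pr\Big\{\max_k\max_{0\le i\le n}|r_k(i/n;\tilde P)-r_k(i/n;P)|>n^{-0.3}\Big\}=O(n^{-2}),
\end{equation}
uniformly in $P$. Since $U$ is nonincreasing in $t$, restricting the supremum in \eqref{eq:gap} to multiples of $1/n$ changes it by at most $1/n$. Thus $E|e(\tilde P)-e(P)|=O(n^{-0.3})$.

For (iii), every design has $E_P(N_{n,k}/n)\ge\eta$. With (i) this gives the lower bound, and (ii) gives the upper bound because $e(\tilde P)\le\sup_Pe(P)$. Criterion \eqref{eq:criterion} says that $e$ vanishes identically. If it does, the four-stage design is consistent, because the errors $N_{n,k}/n-\upsilon_k$ sum to zero. If $e(P)>0$, then either the target at $P$ is below the floor, or by (i) the design has bias bounded away from zero at one of the $Q^k$ for infinitely many $n$. \qed

\subsubsection*{A3. An information inequality for arbitrary designs}

The next lemma allows a constraint on the early part of the path, which is needed for Theorem~\ref{thm:thresholds}. With $b=0$ it gives $R(P)\ge B_\eta(P)$.

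\begin{lemma}
\label{lem:information}
Let $\tau<1$ and $\eta>0$, and let $P$ be interior. Fix an arm $k_0$, a time $s\in[0,1]$ and $b\ge0$, and put $\mathcal C=\{a\in\A:a_{k_0}(s)\ge b\}$. Suppose that a design with floor $\eta$ satisfies, for infinitely many $n$,
\[
E_Q(N_{\lfloor ns\rfloor,k_0}/n)\ge b-1/n\quad\text{for all $Q$ such that $Q_k\ll P_k$ for every $k$.}
\]
Then $R(P)\ge\min_{a\in\mathcal C}J(a)$, where an empty minimum is infinite.
\end{lemma}

\begin{proof}
Work along those $n$, and assume $R(P)<\infty$. The mean path under $P$ is the linear interpolation of $m/n\mapsto E_P(N_m/n)$. Its limit points lie in $\mathcal C$, which is therefore nonempty. Let $a^*$ minimize $J$ over $\mathcal C$, and assume $J^*=J(a^*)>0$, there being otherwise nothing to prove. Differentiating $J$ along the segment from $a^*$ to $a$ gives
\begin{equation}
\label{eq:firstorder}
\sum_k\int_{[0,\tau]}\frac{a_k(1-u)}{a^*_k(1-u)^2}\,dW_k(u)\le J^*\qquad(a\in\mathcal C).
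\end{equation}
This inequality will make one submodel least favourable for all paths at once.

\emph{Step 1 (the submodel).} Fix $L$, and put $d_{k,l}=W_k(u_l)-W_k(u_{l-1})$ and
\[
z_k=\sum_{l=0}^L\frac{D_{k,l}}{a^*_k(1-u_l)},\qquad dP_{\theta,k}=(1+\theta^\T z_k)\,dP_k\quad(\theta\in\mathbb R^K,\ |\theta|\le\varepsilon).
\]
Each $z_k$ is bounded with mean zero. For small $\varepsilon$ these are therefore laws, with $\|P_\theta-P\|\le C\varepsilon$. The divergence of $\theta\mapsto\upsilon(P_\theta)$ is continuous, and at zero it equals
\[
\sum_kP_k(\psi_k^\T z_k)=\sum_{k,l}\frac{d_{k,l}}{a^*_k(1-u_l)}=:J_L.
\]

\emph{Step 2 (the information).} Take as data all the assignments and, for each $i$, the part of $\xi_i$ known after follow-up $1-i/n$. When $X_{i,k}=1$, let $Z_i$ be $E_{P_k}(z_k\mid\G_{1-i/n})$ evaluated at $\xi_i$. The assignment probabilities are functions of the data on earlier patients, so they cancel from the likelihood ratio, which is $\prod_i(1+\theta^\T Z_i)$.

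Under $P_\theta$ the scores $Z_i/(1+\theta^\T Z_i)$ are martingale differences in order of entry. If $u_{j-1}<u\le u_j$, then $\G_u\subset\G_{u_j}$. Hence, for every $u\ge0$,
\[
P_k|E_{P_k}(z_k\mid\G_u)|^2\le\sum_{l:\,u_{l-1}<u}\frac{d_{k,l}}{a^*_k(1-u_l)^2}.
\]
Let $\pi$ be a continuously differentiable prior density, supported in $|\theta|\le\varepsilon$, with $I(\pi)=\int|\nabla\pi|^2/\pi<\infty$. Let $\bar a^n$ be the mean path averaged over $\pi$, and $I_n(\theta)$ the Fisher information. Summing the last display over patients gives
\[
\frac1n\int\pi\tr I_n\le(1+C\varepsilon)H_L(\bar a^n),\qquad H_L(a)=\sum_{k,l}d_{k,l}\frac{a_k(1-u_l)+\tau/L}{a^*_k(1-u_l)^2}.
\]

\emph{Step 3 (passage to the limit).} The multivariate van Trees inequality (Gill and Levit, 1995), applied to $N_n/n$ as an estimator of $\upsilon(P_\theta)$, states that
\[
\int\pi(\theta)R_n(P_\theta)\,d\theta\ge\frac{\{\int\pi(\theta)\operatorname{div}\upsilon(P_\theta)\,d\theta\}^2}{n^{-1}\int\pi\tr I_n+n^{-1}I(\pi)}.
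\]
Because $R(P)<\infty$, for small $\varepsilon$ we have $\bar a^n(1)\to\int\pi(\theta)\upsilon(P_\theta)\,d\theta$. Let $n\to\infty$ and then $\varepsilon\to0$, along subsequences on which the paths converge. The limit is a path $a^L\in\mathcal C$, and $R(P)\ge J_L^2/H_L(a^L)$. By \eqref{eq:riemann} and \eqref{eq:firstorder}, $J_L=J^*+O(1/L)$ and $H_L(a^L)\le J^*+O(1/L)$. Let $L\to\infty$.
\end{proof}

\subsubsection*{A4. The last two stages}

\begin{lemma}
\label{lem:stages}
Let $\tau<1$ and $\eta>0$, let $P$ be interior, and let $\|P^n-P\|\to0$. Compute probabilities under $P^n$, and $\upsilon$, $\psi_k$, $J$, $\Sigma$ and $\A$ at $P$. Write $\upsilon^n=\upsilon(P^n)$. Allow Stage~2 to use any rule with floor $\eta$ that depends on the data only through the lead cohort. Suppose that, for some $\varepsilon>0$,
\begin{equation}
\label{eq:slack}
\pr(c_{m_2,k}>\upsilon_k-\varepsilon\text{ for some }k)=o(1/n).
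\end{equation}
Set $a^n(t)=\upsilon t$ if Stage~3 is not entered. Then the following hold.

(i) $R_n(P^n)=E\{J(a^n)\}+o(1)$. If $\Sigma(a^n)$ converges in probability to a constant matrix $\Sigma_0$, then $n^{1/2}(N_n/n-\upsilon^n)\to N(0,\Sigma_0)$ in distribution.

(ii) If $\varepsilon_n\to0$, then $J(a^n)\le J(b)+o_P(1)$, uniformly over those $b\in\A$ that are within $\varepsilon_n$ of $a^n$ on $[0,\tau]$.
\end{lemma}

\begin{proof}
\emph{Step 1 (estimates from the lead cohort).} Fix an arm and drop its index. We show that, in probability,
\begin{equation}
\label{eq:learn}
\frac1L\sum_{l<L}P|\tilde M_l-M(u_l)|^2\to0,\qquad\int_0^\tau|\tilde W-W|\,du+|\tilde W(\tau)-W(\tau)|\to0.
\end{equation}
Given the arm sizes in the lead cohort, its samples are independent. The sample means defining $\tilde\psi(x)$ have mean squared errors tending to zero uniformly in $x$. Hence $\tilde P|\tilde\psi-\psi|\to0$ and $\tilde W(\tau)\to W(\tau)$.

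Put $\mu_l=E_P(\psi\mid\mathcal H_l)$. On a cell $F$ of $\mathcal H_l$,
\[
P(F)|\tilde M_l-\mu_l|\le C|\tilde P(F)-P(F)|+|(\tilde P-P)(\psi1_F)|+\tilde P(|\tilde\psi-\psi|1_F).
\]
The sum of the right side over cells is at most the corresponding sum for $\mathcal H_L$, which has at most $2^L$ cells. That sum is $O_P(2^Lm_1^{-1/2})+O(\|P^n-P\|)+o_P(1)=o_P(1)$. By boundedness, both $P|\tilde M_l-\mu_l|^2$ and $\tilde P|\tilde M_l|^2-P|\mu_l|^2$ tend to zero in probability, uniformly in $l$.

Now let $u\in(0,\tau)$ be a continuity point of $W$, and choose $l=l_n$ with $u_l\le u<u_{l+1}$. For rational $q\in[0,u)$, the field $\mathcal H_l$ eventually contains any given finite subset of the generator of $\G_q$. Martingale convergence gives $\liminf P|\mu_l|^2\ge W(q)$, while $P|\mu_l|^2\le W(u_l)\le W(u)$. Therefore $P|\mu_l|^2\to W(u)$, and
\[
P|M(u_l)-\mu_l|^2=W(u_l)-P|\mu_l|^2\to0.
\]
Bounded convergence in $u$ proves \eqref{eq:learn}. By \eqref{eq:parts}, it follows that $\tilde J-J\to0$ in probability, uniformly over all paths.

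\emph{Step 2 (conditioning).} Let $\mathcal F$ be generated by the records of the lead cohort and the first $m_3$ assignments. Given $\mathcal F$, the records of patients $m_1+1,\ldots,m_3$ are independent, each with the law of its arm. Let $\mathcal E\in\mathcal F$ be the event that $c_{m_2,k}\le\upsilon_k-\varepsilon$ for all $k$ and
\[
|\tilde\upsilon-\upsilon^n|\le n^{-0.3},\qquad\max_{m\le m_3}\Big|N_m-\sum_{i\le m}p_i\Big|\le n^{0.7}.
\]
By \eqref{eq:hoeffding}, \eqref{eq:slack} and the Azuma--Hoeffding inequality, its complement has probability $o(1/n)$ and can be ignored.

On $\mathcal E$, Stage~3 is entered for large $n$. The number $n_{k,l}$ of records in $\PP_{k,l}$ satisfies, uniformly in $l$,
\[
n_{k,l}/n=a^n_k(1-u_l)+o(1)\ge1/C,\qquad0\le n_{k,l}-n_{k,l+1}\le n\tau/L+1.
\]

\emph{Step 3 (linearization).} Apply the H\'ajek projection conditionally on $\mathcal F$. The degenerate part of each two-sample $U$-statistic has variance at most $1/(n_{j,L}n_{k,L})$, and the statistic has fourth central moment $O(n^{-2})$. Also, the influence function at $P^n$ converges uniformly to $\psi_k$. Taylor's theorem thus shows that the first term of \eqref{eq:estimator} equals
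\[
\upsilon^n+\sum_k(\PP_{k,L}-P^n_k)\psi_k,
\]
up to an error of mean square $o(1/n)$.

Put $e_{k,l}=\tilde M_{k,l}-M_k(u_l)$. The terms $(\PP_{k,l}-\PP_{k,l+1})e_{k,l}$ have conditional mean zero. They are also conditionally uncorrelated. Indeed, for $l<l'$, the weights of $\PP_{k,l}-\PP_{k,l+1}$ are constant on the patients entering $\PP_{k,l'}-\PP_{k,l'+1}$, whose weights sum to zero. The conditional mean square of their sum is therefore at most
\[
\sum_k\sum_{l<L}\Big(\frac1{n_{k,l+1}}-\frac1{n_{k,l}}\Big)P^n_k|e_{k,l}|^2\le\frac C{nL}\sum_k\sum_{l<L}P^n_k|e_{k,l}|^2.
\]
Its expectation is $o(1/n)$, by \eqref{eq:learn} and boundedness. Summation by parts now gives, on $\mathcal E$ and up to an error of mean square $o(1/n)$,
\[
\hat\upsilon-\upsilon^n=Y_n,\qquad Y_n=\sum_k\sum_{l=0}^L(\PP_{k,l}-P^n_k)D_{k,l}.
\]

Given $\mathcal F$, $Y_n$ is a sum of independent centred terms, one for each patient. Before centring, each has the form $\sum_{l\le j}D_{k,l}/n_{k,l}$. This is bounded by $C/n$, because the $M_k(u_l)$ are bounded and $1/n_{k,l}$ is monotone in $l$. Replacing $P^n$ by $P$ therefore changes the conditional covariance by $o(1/n)$. Orthogonality of the $D_{k,l}$ under $P_k$ and \eqref{eq:riemann} give
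\[
n\operatorname{cov}(Y_n\mid\mathcal F)=\sum_{k,l}\frac{V_k(u_l)-V_k(u_{l-1})}{n_{k,l}/n}+o(1)=\Sigma(a^n)+o(1),
\]
uniformly on $\mathcal E$. The same bound on the terms gives the Lindeberg condition and $E(n^2|Y_n|^4\mid\mathcal F)\le C$. Hence (i) holds with $\hat\upsilon$ in place of $N_n/n$, and $n|\hat\upsilon-\upsilon^n|^21_{\mathcal E}$ is uniformly integrable.

\emph{Step 4 (the final correction).} Since $a^n(m_3/n)$ has entries $\tilde\upsilon_k-\delta/K$ and $\delta\ge n^{-1/4}$, on $\mathcal E$
\[
\frac{n\hat\upsilon_k-N_{m_3,k}}{n\delta}=\frac1K+\frac{\hat\upsilon_k-\upsilon^n_k}\delta+o(1).
\]
These probabilities are used unless $|\hat\upsilon-\upsilon^n|>\delta/C$. When they are used, $N_n/n-\hat\upsilon$ has conditional mean square at most $\delta/n=o(1/n)$. When they are not, $|N_n/n-\upsilon^n|\le C\delta$, so that $|N_n/n-\hat\upsilon|\le C|\hat\upsilon-\upsilon^n|$. This second case contributes $o(1/n)$ to the mean square, by uniform integrability and because $n\delta^2\to\infty$. Part (i) follows.

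\emph{Step 5 (comparison of paths).} Let $b$ be as in (ii). On $\mathcal E$, for large $n$, the straight line from $b(\tau)$ to $\upsilon$ over $[\tau,1]$ has slopes at least $\eta+\varepsilon/2$. Fix $\gamma\in(0,1)$, and mix $b$ with this line on $[\tau,1]$, giving the line weight $\gamma$. The mixture has slopes at least $\eta+\gamma\varepsilon/2$.

On $[m_2/n,m_3/n]$, add to the mixture the affine function that produces the two end values required in Stage~3. The entries of this function sum to zero, and its values and slopes are $o(1)$. Interpolating at multiples of $1/n$ then gives a feasible choice for Stage~3, whose path is within $C\gamma+o(1)$ of $b$ on $[0,1]$. Since $a^n$ minimizes $\tilde J$, Step~1 and the Lipschitz continuity of $J$ give $J(a^n)\le J(b)+C\gamma+o_P(1)$. Let $\gamma\to0$.
\end{proof}

\subsubsection*{A5. Proof of Theorems~\ref{thm:bound} and \ref{thm:efficient}}

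By a diagonal argument, $R(P)\le\beta$ whenever $\limsup R_n(P^n)\le\beta$ for every sequence $P^n\to P$.

For Theorem~\ref{thm:bound}, the lower bound is Lemma~\ref{lem:information}. For the upper bound, take a minimizer $a^*$ and $\gamma\in(0,1)$, and put $b(t)=(1-\gamma)a^*(t)+\gamma\upsilon t$. In Stage~2, use the fixed probabilities $p_i=n[b(i/n)-b\{(i-1)/n\}]$. The committed shares of $b$ at time $\tau$ are at most $\upsilon_k-\gamma(\upsilon_k-\eta)(1-\tau)$, so \eqref{eq:slack} holds. Lemma~\ref{lem:stages} gives $R(P)\le J(b)$, which tends to $B_\eta(P)$ as $\gamma\to0$.

For Theorem~\ref{thm:efficient}, let $P^n\to P$. Hypothesis (a) gives $w_k(t;Q)\le\upsilon_k(Q)-\kappa\tau$ for all $t<\tau$ and all $Q$, including $Q=\tilde P$. Under hypothesis (b), use instead \eqref{eq:uniform} at $P^n$, together with the uniform convergence of $r_k(\cdot\,;P^n)$ to $r_k(\cdot\,;P)$ given by Lemma~\ref{lem:envelope}. Since $t_i<\tau$ for $i<m_2$, in both cases Lemma~\ref{lem:fill} shows that, with probability $1-o(1/n)$,
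\begin{equation}
\label{eq:room}
c_{m_2,k}\le\max(\eta,\upsilon_k-\kappa\tau)+o(1)\qquad(k=1,\ldots,K).
\end{equation}
In particular \eqref{eq:slack} holds. Summing $w_k(t;P)\le\upsilon_k-\kappa\tau$ over $k$, using \eqref{eq:w}, and letting $t\uparrow\tau$ shows that $(K+1)\tau\le1$. Thus $\tau<1-\tau$.

Let $c^*$ denote the committed shares of a minimizer $a^*$. They start at $\eta$, have slopes in $[0,\kappa]$ and end at $\upsilon$. Therefore
\[
c^*_k(1-\tau)\ge\max(\eta,\upsilon_k-\kappa\tau).
\]
Consider any path on $[0,\tau]$ with $c_k(\tau)\le\max(\eta,\upsilon_k-\kappa\tau)$ for all $k$. It can be continued linearly to $a^*(1-\tau)$, and then along $a^*$. The result lies in $\A$, and it is a minimizer because $J$ depends only on the values on $[1-\tau,1]$.

By \eqref{eq:room} and compactness, $a^n$ is therefore within $o(1)$ of some minimizer on $[0,\tau]$, with probability tending to one. Lemma~\ref{lem:stages}(ii) gives $J(a^n)\le B_\eta(P)+o_P(1)$. Since also $a^n(1)\to\upsilon$ in probability, compactness shows that the distance from $a^n$ to the set of minimizers tends to zero in probability. Hence $\Sigma(a^n)\to\Sigma^*$. As $J$ is bounded on paths, Lemma~\ref{lem:stages}(i) completes the proof. \qed

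\subsubsection*{A6. Proof of Theorem~\ref{thm:thresholds}}

For (i), note that $U(t;P)=0$ for $t\ge\tau$, and that $\eta-\upsilon_k\le(\lambda-\kappa)/K$. Lemma~\ref{lem:envelope} then gives
\[
\sup_Pe(P)=K^{-1}\{\lambda-\kappa(1-\tau)^+\}^+.
\]
This vanishes exactly when $\tau\le\tau_0$, and Theorem~\ref{thm:attain} applies.

If $\tau<\tau_0$, every $P$ is interior, and $w_k(t;\tilde P)\le\tilde\upsilon_k-\kappa(\tau_0-\tau)/K$ for $t<\tau$. Lemma~\ref{lem:fill} gives \eqref{eq:slack}, and Lemma~\ref{lem:stages}(i) gives $R(P)<\infty$.

For (ii), if $\tau\le\tau_0/(K+1)$, then $U\le\lambda\le\kappa\{1-(K+1)\tau\}$, and Theorem~\ref{thm:efficient}(a) applies. Suppose instead that $\tau>\tau_0/(K+1)$, and fix any design with floor $\eta$.

\emph{Step 1 (an arm that is filled too early).} Choose $t\in(0,\tau)$ with $\lambda>\kappa\{1-(K+1)t\}$. Condition~\ref{cond:hierarchy} provides records $y$ and $z$ that $\G_t$ does not separate, with $h(z,y)=1$. Put
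\[
t'=\inf\{u:\G_u\text{ separates $y$ and $z$}\}\in[t,\tau],\qquad s=\min(t',1-t')>0.
\]
The first $\lfloor ns\rfloor$ assignments have the same distribution under all laws carried by $\{y,z\}$. Hence there is an arm $k$ such that, for infinitely many $n$, $E_Q(N_{\lfloor ns\rfloor,k}/n)\ge s/K-1/n$ under all these laws.

\emph{Step 2 (a law at which that arm should come last).} Choose $d\in(0,1)$ with
\[
\kappa\{1-(K+1)t'\}<f(d)<\kappa.
\]
Let $P_k$ be the point mass at $y$. For $j\ne k$, let $P_j$ give mass $d$ to $z$ and $1-d$ to $y$. Then $\upsilon_k=\{1-f(d)\}/K>\eta$ and $\upsilon_j>1/K$, so $P$ is interior.

Here $W_k=0$. For $j\ne k$, the $k$th entry of $\psi_j(x)$ is $-f'(d)\{1(x=z)-d\}/\{K(K-1)\}$ on $\{y,z\}$. Thus $dW_j$ is a nonzero point mass at $t'$, and
\[
J(a)=\sum_{j\ne k}\frac{W_j(\tau)}{a_j(1-t')}.
\]
As $a$ ranges over $\A$, its committed shares at time $1-t'$ range over all vectors with $\eta\le c_j\le\upsilon_j$ and sum $1-\kappa t'$. If $c_k>\eta$ and $c_j<\upsilon_j$ for some $j\ne k$, a transfer from $k$ to $j$ lowers $J$. Every minimizer therefore has
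\[
c_k(1-t')=\max(\eta,\upsilon_k-\kappa t').
\]

\emph{Step 3 (incompatibility).} Every path in $\mathcal C=\{a\in\A:a_k(s)\ge s/K\}$ has
\[
c_k(1-t')\ge c_k(s)\ge\eta+\kappa s/K>\eta.
\]
Moreover, $\eta+\kappa s/K>\upsilon_k-\kappa t'$, since this is equivalent to $f(d)>\kappa(1-s-Kt')$. The last inequality holds by the choice of $d$ if $s=t'$, and its right side is negative if $s=1-t'$. So the compact set $\mathcal C$ contains no minimizer. Lemma~\ref{lem:information} gives $R(P)\ge\min_{\mathcal C}J>B_\eta(P)$. \qed

\subsubsection*{A7. Proof of Proposition~\ref{prop:floor}}

Suppose that $\omega_j/\upsilon_j^2>\omega_k/\upsilon_k^2$. Let $a\in\A$ have all its slopes at least $\eta'$, where $\eta'>\eta$. Let $\chi$ be a tent function, positive on $(1-\varepsilon',1)$ and zero elsewhere. For small $\gamma>0$, adding $\gamma\chi$ to $a_j$ and subtracting it from $a_k$ gives another path in $\A$. The derivative of $J$ at $\gamma=0$ is
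\[
-\int\chi(1-u)\Big\{\frac{dW_j(u)}{a_j(1-u)^2}-\frac{dW_k(u)}{a_k(1-u)^2}\Big\}.
\]
This is negative for small $\varepsilon'$, because $a(1-u)\to\upsilon$ as $u\to0$. Hence $J(a)>B_\eta(P)$. Apply this to a minimizer for the floor $\eta'$, and to $a(t)=\upsilon t$. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alkhnefr, N., Hu, F. and Zhai, G. (2025). Efficient randomized adaptive designs for multi-arm clinical trials. \emph{Statist. Meth. Med. Res.} \textbf{34}.

Bai, Z. D., Hu, F. and Rosenberger, W. F. (2002). Asymptotic properties of adaptive designs for clinical trials with delayed response. \emph{Ann. Statist.} \textbf{30}, 122--139.

Baldi Antognini, A., Frieri, R. and Zagoraiou, M. (2026). A general theory of nonparametric response-adaptive randomization. arXiv:2611.20965.

Buyse, M. (2010). Generalized pairwise comparisons of prioritized outcomes in the two-sample problem. \emph{Statist. Med.} \textbf{29}, 3245--3257.

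Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. \emph{Proc. 29th Conf. Learning Theory}, 998--1027.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1}, 59--79.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Am. Statist. Assoc.} \textbf{58}, 13--30.

Hu, F., Rosenberger, W. F. and Zhang, L.-X. (2006). Asymptotically best response-adaptive randomization procedures. \emph{J. Statist. Plan. Infer.} \textbf{136}, 1911--1922.

Hu, F., Zhang, L.-X., Cheung, S. H. and Chan, W. S. (2008). Doubly adaptive biased coin designs with delayed responses. \emph{Can. J. Statist.} \textbf{36}, 541--559.

Hu, F., Zhang, L.-X. and He, X. (2009). Efficient randomized-adaptive designs. \emph{Ann. Statist.} \textbf{37}, 2543--2560.

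Ma, X., Wang, J. and Wei, W. (2025). Covariate-adjusted response-adaptive design with delayed outcomes. arXiv:2502.01062.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. \emph{Am. Econ. Rev.} \textbf{80}, 319--323.

Mukherjee, A. (2026). Efficient response-adaptive randomization for multi-arm trials with prioritized composite endpoints. arXiv:2608.11953.

Oakes, D. (2016). On the win-ratio statistic in clinical trials with multiple types of event. \emph{Biometrika} \textbf{103}, 742--745.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1995). Analysis of semiparametric regression models for repeated outcomes in the presence of missing data. \emph{J. Am. Statist. Assoc.} \textbf{90}, 106--121.

Rosenberger, W. F., Sverdlov, O. and Hu, F. (2012). Adaptive randomization for clinical trials. \emph{J. Biopharm. Statist.} \textbf{22}, 719--736.

Tsiatis, A. A. and Davidian, M. (2022). Group sequential methods for interim monitoring of randomized clinical trials with time-lagged outcome. \emph{Statist. Med.} \textbf{41}, 5517--5536.

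Yagouti, R., Degenne, R. and Kaufmann, E. (2026). On response-adaptive targeting strategies for multi-treatment experiments. arXiv:2606.17777.

Zhang, G. and Zhang, L. (2026). Group efficient randomized-adaptive designs with delayed and missing responses. arXiv:2606.18942.

Zhang, L. and Rosenberger, W. F. (2007). Response-adaptive randomization for survival trials: the parametric approach. \emph{Appl. Statist.} \textbf{56}, 153--165.

Zhang, L.-X. (2026). Efficient doubly adaptive biased coin designs for multiple treatments. arXiv:2607.17176.

\endgroup
\end{document}
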